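# The phase transition of non-expansive shrinkage for i.i.d. signals and Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level soft thresholding of Huang, Liu, Shi, Van Huffel and Suykens gives up non-expansivity in order to enhance sparsity. We ask whether this loss is necessary. We consider signals with i.i.d. components of law $\mu$ and noiseless Gaussian measurements with sampling ratio $m/n\to\delta$. The shrinkage operator is chosen independently of the matrix, is fixed during the iteration, and must recover the signal from every starting point. In this setting we determine the best sampling ratio $\delta_*(\mu)$ over all non-expansive operators on $\mathbb R^n$, which need not be separable, symmetric or proximal. For sparse signals whose nonzero components have a symmetric law without atoms, $\delta_*$ is the Donoho–Tanner threshold, so soft thresholding is optimal in this class. For the same signals, two-level thresholding recovers below that threshold when its two levels are close and it discounts a fixed fraction of the nonzero components. We also bound from below the expansion that a Lipschitz operator needs below $\delta_*$. For these sparse signals with finite variance and $\delta$ near $\delta_*$, the bound is sharp up to a constant factor.

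**Keywords:** Compressed sensing; Thresholding algorithm; Non-expansive operator; Two-level $\ell_1$-norm; Phase transition

## 1. Introduction

In compressed sensing, a signal $x^0\in\mathbb R^n$ is to be found from $b=\Phi x^0$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. Many decoders alternate between a gradient step and a shrinkage operator $\mathbb S$:

$$x_{l+1}=\mathbb S\big(x_l+\Phi^T(b-\Phi x_l)\big).\tag{1}$$

When $\mathbb S$ is soft thresholding at level $\tau$, (1) solves the $\ell_1$ regularization problem [1]. For Gaussian $\Phi$ and a signal with $\varepsilon n$ nonzero components, $\ell_1$ minimization starts to succeed when $m/n$ passes the Donoho–Tanner threshold [2–4]

$$\delta_{\rm DT}(\varepsilon)=\min_{t\ge0}q(t),\qquad q(t)=\varepsilon(1+t^2)+(1-\varepsilon)\,\mathbb E(|G|-t)_+^2,\tag{2}$$

where $G$ is a standard Gaussian variable.

To improve on the $\ell_1$-norm, Huang et al. [5] introduced the two-level $\ell_1$-norm

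$$L^{\rho,K}(x)=\rho\sum_{i\in I(x)}|x(i)|+\sum_{i\notin I(x)}|x(i)|,$$

where $\rho<1$ and $I(x)$ indexes $K$ components of largest absolute value. Its shrinkage operator $\mathbb S^{\tau,K,\rho}$ soft-thresholds these components at level $\rho\tau$ and the others at level $\tau$. They observed that this operator is not non-expansive, that is, not $1$-Lipschitz. They traced both this defect and the gain in sparsity to one cause: a larger component may be shrunk less.

It is natural to ask whether the gain can be had without the defect. Non-expansive operators form a much larger class than the proximal operators of convex penalties, and in general they correspond to no objective function. They are also in practical use. Plug-and-play methods [6,7] insert a denoiser into iterations such as (1), and denoisers are trained to be non-expansive in order to secure convergence [8,9].

The example of [10], which also motivates [5], suggests the answer. Let $x^0=[0,1,0]^T$ and let $\Phi$ be a multiple of $\left[\begin{smallmatrix}2&1&1\\1&1&2\end{smallmatrix}\right]$. Suppose that $\mathbb S$ is non-expansive and commutes with signed permutations. At a fixed point $x$ of (1), put $u=\Phi^T(b-\Phi x)$ and $y=x+u$, so that $u=y-\mathbb S(y)$. The map $y\mapsto y-\mathbb S(y)$ is monotone. If $x$ is close to $x^0$, comparing $y$ with its signed transpositions gives $u(2)\ge\max\{|u(1)|,|u(3)|\}$. But $u$ is orthogonal to the null vector $[1,-3,1]^T$, and so $u=0$. Such an operator therefore cannot shrink at all at a fixed point near $x^0$. By contrast, $\mathbb S^{\tau,1,\rho}$ with $0<\rho\le2/3$ has a fixed point within $O(\tau)$ of $x^0$, at which $u$ is a nonzero multiple of $[3,2,3]^T$. This argument depends on the symmetry of $\mathbb S$, which a trained operator need not have.

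The closest earlier result is due to Celentano and Montanari [11]. They bound from below the error of least squares with a convex penalty, assumed to be permutation invariant and to satisfy a bounded width condition. For that class, the existence of a barrier is their result. They also allow noise and quantify the error, which we do not. Tan, Yang and Rush [12] study the limits of convex regularization for rotationally invariant designs. For plug-and-play methods, sufficient conditions for recovery are given in [13]. In the other direction, the threshold (2) is known to be passed by message passing with firm shrinkage [14] and, for certain amplitude distributions, by two-step reweighting [15]. These results leave open whether some non-expansive operator can pass it.

We answer this question for signals with i.i.d. components of law $\mu$ and noiseless Gaussian measurements. The operator is independent of $\Phi$ and fixed during the iteration, and recovery is required from every starting point.

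1. There is an explicit ratio $\delta_*(\mu)$ below which every non-expansive operator fails (Theorem 2). Above it, a scalar proximal operator succeeds (Theorem 3). No convex penalty, symmetry or width condition is assumed in the lower bound.
2. If the nonzero components have a symmetric law without atoms, then $\delta_*=\delta_{\rm DT}$. For these signals, two-level thresholding succeeds below $\delta_{\rm DT}$ when $\rho$ is close to $1$, $\tau$ is small, and $K$ is a fixed fraction of the sparsity (Theorem 4).
3. For $\delta<\delta_*$, a $\Lambda$-Lipschitz operator with $\Lambda\ge1$ can have a fixed point near $x^0$ only if $\Lambda-1$ is at least $(\delta_*-\delta)/9$ times its relative shrinkage there. For the sparse laws of item 2 with finite variance, and $\delta$ near $\delta_*$, this is sharp up to a constant (Corollary 1).

Section 2 proves the geometric result on monotone sets behind the lower bounds. Section 3 applies it to the thresholding algorithm. Section 4 treats the two-level operator and a Lipschitz variant, and Section 5 lists open problems.

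## 2. Non-expansive shrinkage and monotone sets

### 2.1. Recovery and the critical ratio

We write $\|\cdot\|$ for the Euclidean norm and $x(i)$ for the $i$th component of $x$. The components of $x^0$ are independent copies of a real random variable $X$ with law $\mu$, and $G$ is independent of $X$. We let $n\to\infty$ with $m/n\to\delta\in(0,1)$, and "w.h.p." means with probability tending to one. The symbol $A$ denotes an $m\times n$ standard Gaussian matrix independent of $x^0$. Operators are deterministic and may depend on $n$, $\mu$ and $\delta$.

**Definition 1** (*recovery*). The operator $\mathbb S$ recovers $x^0$ to accuracy $r$ if every sequence generated by (1), from any starting point and with any breaking of ties, satisfies $\limsup_l\|x_l-x^0\|<r\sqrt n$.

**Definition 2** (*critical ratio*). The critical ratio of $\mu$ is

$$\delta_*(\mu)=\inf_f\ \mathbb E\,\operatorname{dist}^2\big(G,\partial f(X)\big),\tag{3}$$

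where $f$ ranges over the convex Lipschitz functions on $\mathbb R$.

The quantity under the infimum is the usual measurement bound for the separable penalty $\sum_if(x(i))$ [4,16]. The choice $f=0$ gives $\delta_*\le1$.

We call $\mu$ *$\varepsilon$-sparse* if $\mathbb P(X\ne0)=\varepsilon\in(0,1)$ and the law of $X$ given $X\neq0$ is symmetric and has no atoms. The Bernoulli–Gaussian law is an example. For every $\varepsilon$-sparse law,

$$\delta_*(\mu)=\delta_{\rm DT}(\varepsilon).\tag{4}$$

To see this, let $[-a,a']$ be the smallest interval containing $0$ and $\partial f(0)$. On $\{X\ne0\}$, $f$ is almost surely differentiable at $X$. Moreover $|f'(X)|\ge a'$ for $X>0$ and $|f'(X)|\ge a$ for $X<0$. Hence the expectation in (3) is at least $(q(a)+q(a'))/2\ge\delta_{\rm DT}$. Equality holds for $f=t_*|\cdot|$, where $t_*$ minimizes $q$. Since $q(0)=1$ and $q'(0)<0$, we have $t_*>0$ and $\delta_{\rm DT}<1$.

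The Gaussian width of a set $V$ of unit vectors is $\omega(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. We use Gordon's theorem [17; 18, Theorem 9.21]: if $A'$ is a $p\times n$ standard Gaussian matrix, $V\neq\emptyset$ and $t>0$, then

$$\mathbb P\Big(\inf_{v\in V}\|A'v\|\le\sqrt p-1-\omega(V)-t\Big)\le e^{-t^2/2}.\tag{5}$$

We also use that $\|A'\|_2<3\sqrt n$ w.h.p. when $p\le n$.

A set $M\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle u-u',y-y'\rangle\ge0$ for all $(y,u),(y',u')\in M$. If $\mathbb S$ is $\Lambda$-Lipschitz, the graph of $y\mapsto\Lambda y-\mathbb S(y)$ is monotone by the Cauchy–Schwarz inequality.

### 2.2. Averaging pairs of components

Fix a monotone set $M$ and a radius $R>0$. The directions that $M$ takes near $x$ form the set

$$W(x)=\{u/\|u\|:\ (y,u)\in M,\ u\ne0,\ \|y-x\|<R\}.$$

Put $h(x,v)=\sup\{\langle u,v\rangle:u\in W(x)\cup\{0\}\}$. This function is nonnegative, and it is sublinear and $1$-Lipschitz in $v$. It is lower semicontinuous in $(x,v)$ and hence measurable.

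The first lemma replaces the symmetry used in the example. It says that, for most orderings of the components, the directions in $W(x)$ have little positive correlation with a move that averages pairs of components. Its proof is the counting argument familiar from tournaments: of any two competitors, at least one loses.

**Lemma 1.** *Let $x\in\mathbb R^n$, and let $\Gamma$ be a collection of disjoint pairs $\{i,j\}$ with $|x(i)-x(j)|\le2B$. Let $x^\Gamma$ be obtained from $x$ by replacing both components of each pair by their average. For a uniformly random permutation $\pi$ of the coordinates,*

$$\mathbb E\big(h(\pi x,\pi(x^\Gamma-x))-2R\big)_+\le4B .$$

**Proof.** Let $\pi'$ exchange each pair of $\Gamma$ independently with probability $1/2$. Then $\pi\pi'$ is uniform and $\pi'x^\Gamma=x^\Gamma$. It therefore suffices to fix $\pi$ and bound $\mathbb E(h(Z,c-Z)-2R)_+$, where $Z=\pi\pi'x$ and $c=\pi x^\Gamma$.

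The vector $Z-c$ is a sum, with independent random signs, of orthogonal vectors of squared norm at most $2B^2$. By Hoeffding's inequality, every fixed unit vector $e$ satisfies

$$\mathbb P(\langle e,Z-c\rangle\le-t)\le e^{-t^2/(4B^2)}.\tag{6}$$

Fix $t>0$. Let $\mathcal A$ be the finite set of values $z$ of $Z$ with $h(z,c-z)>2R+t$. For each $z\in\mathcal A$, choose $(y_z,u_z)\in M$ such that $\|y_z-z\|<R$ and the unit vector $e_z=u_z/\|u_z\|$ satisfies $\langle e_z,c-z\rangle>2R+t$. For $z,z'\in\mathcal A$, monotonicity reads

$$\langle u_z,y_{z'}-y_z\rangle+\langle u_{z'},y_z-y_{z'}\rangle\le0 .$$

At least one term is nonpositive. If it is the first, then $\langle e_z,z'-z\rangle\le2R$, and so $\langle e_z,z'-c\rangle<-t$. The second term is symmetric.

Let $Z'$ be an independent copy of $Z$. Conditioning on $Z$ and using (6), we get

$$\mathbb P(Z\in\mathcal A)^2\le2\,\mathbb P\big(Z\in\mathcal A,\ \langle e_Z,Z'-c\rangle<-t\big)\le2\,\mathbb P(Z\in\mathcal A)\,e^{-t^2/(4B^2)}.$$

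Thus $\mathbb P(Z\in\mathcal A)\le2e^{-t^2/(4B^2)}$. Integrating over $t$ gives the bound $2\sqrt\pi B\le4B$. □

Mixing such moves transfers mass from larger components to smaller ones.

**Lemma 2.** *Let $x\in\mathbb R^n$ and $a'-a\ge\Delta>0$. Let $\alpha,\beta\in[0,B]^n$ have equal sums. Suppose that $\alpha$ vanishes outside $P=\{i:a'\le x(i)\le B\}$ and $\beta$ vanishes outside $Q=\{j:-B\le x(j)\le a\}$. Then, for a uniformly random permutation $\pi$,*

$$\mathbb E\big(h(\pi x,\pi(\beta-\alpha))-4BR/\Delta\big)_+\le8B^2/\Delta .$$

**Proof.** Let $s$ be the common sum. We may assume $s>0$. Define

$$N_{ij}=\frac{\Delta\,\alpha(i)\beta(j)}{B\,s\,(x(i)-x(j))},\qquad i\in P,\ j\in Q .$$

This matrix is nonnegative, and its row and column sums are at most $1$. By the substochastic form of Birkhoff's theorem [19, Chapter 2], it is a convex combination, with weights $p_\Gamma$, of the incidence matrices of matchings $\Gamma$ between $P$ and $Q$. Writing $\mathbf e_i$ for the coordinate vectors, we have

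$$\sum_\Gamma p_\Gamma(x^\Gamma-x)=\sum_{i,j}N_{ij}\,\frac{x(i)-x(j)}2\,(\mathbf e_j-\mathbf e_i)=\frac\Delta{2B}(\beta-\alpha).$$

The claim follows from the sublinearity of $h$, the convexity of $(\cdot)_+$ and Lemma 1. □

### 2.3. Analysis based on Gaussian width

We next approximate a Gaussian vector by the moves of Lemma 2. A function $d=\beta-\alpha$ on $\mathbb R^2$ is called a *transport* if, for some $B$ and $a<a'$, the following hold:

- $\alpha$ and $\beta$ are Borel functions with values in $[0,B]$, and $\mathbb E\alpha(X,G)=\mathbb E\beta(X,G)$;
- $\alpha(t,g)=0$ unless $a'\le t\le B$, and $\beta(t,g)=0$ unless $-B\le t\le a$.

**Lemma 3.** *For every $\zeta>0$ there is a finite sum $d$ of transports with*

$$\big(\mathbb E(G-d(X,G))^2\big)^{1/2}\le\sqrt{1-\delta_*(\mu)}+\zeta .$$

**Proof.** Work in the Hilbert space of square-integrable functions of $(X,G)$. Let $\mathcal C$ be the closure of the convex cone of finite sums of transports, and let $\mathcal C^\circ$ be its polar cone. Moreau's decomposition [20] gives

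$$\operatorname{dist}^2(G,\mathcal C)+\operatorname{dist}^2(G,\mathcal C^\circ)=1.$$

It is enough to prove that $\mathbb E(G-U)^2\ge\delta_*$ for every $U\in\mathcal C^\circ$.

For $a<a'$, the essential supremum of $U$ on $\{X\le a\}$ is at most its essential infimum on $\{X\ge a'\}$. Otherwise there are a number $\lambda$ and events $E_1\subset\{X\le a\}$ and $E_2\subset\{X\ge a'\}$ of positive probability, with $X$ bounded on both, such that $U>\lambda$ on $E_1$ and $U<\lambda$ on $E_2$. Then $\mathbf 1_{E_1}/\mathbb P(E_1)-\mathbf 1_{E_2}/\mathbb P(E_2)$ is a transport whose inner product with $U$ is positive, which is impossible.

Let $\varphi(a)\in[-\infty,\infty]$ be the essential supremum of $U$ on $\{X\le a\}$. This function is nondecreasing. Almost surely, for all rational $a$, we have $U\le\varphi(a)$ if $X\le a$ and $U\ge\varphi(a)$ if $X>a$. Hence $\varphi(X-)\le U\le\varphi(X+)$ almost surely.

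Clip $\varphi$ and $U$ to $[-N,N]$, obtaining $\varphi_N$ and $U_N$. A primitive $f_N$ of $\varphi_N$ is convex and Lipschitz, and $U_N\in\partial f_N(X)$. Thus $\mathbb E(G-U_N)^2\ge\delta_*$. Letting $N\to\infty$ completes the proof. □

We can now show that, near a random signal, a monotone set stays away from a random subspace of too small a dimension.

**Theorem 1.** *Let $\gamma=\delta_*(\mu)-\delta>0$. There is $r_0>0$, depending only on $\mu$ and $\delta$, with the following property. Let $M=M_n$ be any deterministic monotone sets. Let $E$ be a uniformly distributed subspace of $\mathbb R^n$ of dimension $m$, independent of $x^0$. Then w.h.p.*

$$\operatorname{dist}(u,E)\ge\frac\gamma8\|u\|\qquad\text{for all }(y,u)\in M\text{ with }\|y-x^0\|<r_0\sqrt n .\tag{7}$$

**Proof.** Apply Lemma 3 with $\zeta=\gamma/64$, and write $d=d_1+\dots+d_J$ with $J\ge1$. Choose a common bound $B$ for these transports and a common lower bound $\Delta>0$ for their gaps $a'-a$. Put $r_0=\zeta\Delta/(4BJ)$ and $R=r_0\sqrt n$.

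Let $g$ be a standard Gaussian vector independent of $x^0$. Apply $d_j=\beta_j-\alpha_j$ componentwise to $(x^0,g)$. Of the two resulting vectors $\alpha_j$ and $\beta_j$, scale down the one with the larger sum until the sums agree. Call the new difference $\tilde d_j$. Then

$$\|d_j-\tilde d_j\|^2\le B\Big|\sum_id_j(x^0(i),g(i))\Big| .$$

The summands are independent, centered and bounded by $B$. Hence $\mathbb E\|d_j-\tilde d_j\|^2\le B^2\sqrt n$.

By the properties of $h$,

$$h(x^0,g)\le\|g-d(x^0,g)\|+\sum_j\|d_j-\tilde d_j\|+\sum_jh(x^0,\tilde d_j).\tag{8}$$

Take the expectation $\mathbb E_g$ over $g$ with $x^0$ fixed. By Jensen's inequality and the law of large numbers, the first term is w.h.p. at most $(\sqrt{1-\delta_*}+2\zeta)\sqrt n$. By Markov's inequality, the second term is $o(\sqrt n)$ in probability.

For the third term, note that $(x^0,g)$ has the same law as $(\pi x^0,\pi g)$ for an independent uniform permutation $\pi$. Also $\tilde d_j(\pi x^0,\pi g)=\pi\tilde d_j(x^0,g)$. Lemma 2, applied conditionally on $(x^0,g)$, therefore gives

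$$\mathbb E\big(h(x^0,\tilde d_j)-4BR/\Delta\big)_+\le8B^2/\Delta .$$

So the third term is at most $4BJR/\Delta=\zeta\sqrt n$ plus a quantity with bounded expectation. Altogether, w.h.p.,

$$\mathbb E_g\,h(x^0,g)\le\big(\sqrt{1-\delta_*}+\gamma/16\big)\sqrt n .\tag{9}$$

If $W(x^0)$ is empty, (7) is trivial. Otherwise (9) bounds $\omega(W(x^0))$. Realize $E$ as the null space of an $(n-m)\times n$ standard Gaussian matrix $A'$ independent of $x^0$. Since $\sqrt{1-\delta}-\sqrt{1-\delta_*}\ge\gamma/2$, (5) with $t=n^{1/4}$ shows that w.h.p. $\|A'e\|\ge\frac38\gamma\sqrt n$ for all $e\in W(x^0)$. On the other hand, w.h.p. $\|A'e\|\le3\sqrt n\operatorname{dist}(e,E)$ for all $e$. This proves (7). □

## 3. Thresholding algorithm with a non-expansive operator

At a fixed point of (1), the amount of shrinkage lies in the row space of $\Phi$. Theorem 1 restricts this severely.

**Theorem 2.** *Let $\delta<\delta_*(\mu)$. There is $r>0$, depending only on $\mu$ and $\delta$, with the following property. Let $\Phi$ be independent of $x^0$, have a uniformly distributed row space of dimension $m$, and satisfy $\|\Phi\|_2\le\sqrt2$ w.h.p. Let $\mathbb S=\mathbb S_n$ be any $\Lambda$-Lipschitz operators on $\mathbb R^n$, with $\Lambda=\Lambda_n\ge1$. Then the following hold w.h.p.*

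*(a) Every fixed point $x$ of (1) with $\|x-x^0\|<r\sqrt n$ satisfies, with $y=x+\Phi^T(b-\Phi x)$,*

$$(\delta_*-\delta)\,\|y-\mathbb S(y)\|\le9(\Lambda-1)\|y\| .\tag{10}$$

*(b) If $\Lambda=1$, then either (1) has no fixed point at distance less than $r\sqrt n$ from $x^0$, or it has a fixed point at distance at least $r\sqrt n$. In particular, $\mathbb S$ does not recover $x^0$ to accuracy $r$.*

**Proof.** Let $E$ be the span of the row space of $\Phi$ and one independent Gaussian vector. It is uniformly distributed of dimension $m+1$, and $(m+1)/n\to\delta$. Let $M$ be the graph of $y\mapsto\Lambda y-\mathbb S(y)$. Take $\gamma$ and $r_0$ from Theorem 1, and put $R=r_0\sqrt n$ and $r=r_0/3$. We work on the event that (7) holds and $\|\Phi\|_2\le\sqrt2$.

(a) Put $u=\Phi^T(b-\Phi x)=y-\mathbb S(y)$. Then $u\in E$ and $\|u\|\le2\|x-x^0\|$, so $\|y-x^0\|<R$. The pair $(y,u+(\Lambda-1)y)$ belongs to $M$. By (7),

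$$\frac\gamma8\big(\|u\|-(\Lambda-1)\|y\|\big)\le\operatorname{dist}\big(u+(\Lambda-1)y,E\big)\le(\Lambda-1)\|y\| .$$

Since $\gamma\le1$, (10) follows.

(b) Suppose that some fixed point lies at distance less than $r\sqrt n$ from $x^0$. By (a) it has $u=0$, so it belongs to

$$\mathcal F=\{x:\mathbb S(x)=x,\ \Phi x=b\}.$$

Every point of $\mathcal F$ is a fixed point of (1). Assume, for a contradiction, that all of $\mathcal F$ lies at distance less than $r\sqrt n$ from $x^0$. We use Browder's anchoring device [21] to produce a nonzero shrinkage whose direction is close to $E$.

Let $\Pi$ be the projection onto $\{x:\Phi x=b\}$. Choose a unit vector $v\in E\cap\ker\Phi$ and a number $\lambda>(1+8/\gamma)R$, and put $a=x^0+\lambda v$. For each $s>0$, the contraction principle gives a unique $z_s$ with

$$(1+s)z_s=\mathbb S(\Pi z_s)+sa .$$

Fix $p\in\mathcal F$. Non-expansivity gives $(1+s)\|z_s-p\|\le\|z_s-p\|+s\|a-p\|$, so the $z_s$ are bounded. A cluster point $z$ as $s\to0$ satisfies $z=\mathbb S(\Pi z)$. Therefore

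$$\|z-p\|^2\le\|\Pi z-p\|^2=\|z-p\|^2-\|z-\Pi z\|^2 .$$

Thus $\Pi z=z$ and $z\in\mathcal F$. By our assumption, $\|z_s-x^0\|<R$ for some $s>0$.

For this $s$, put $y=\Pi z_s$. Then $\|y-x^0\|<R$, and

$$u:=y-\mathbb S(y)=(1+s)(y-z_s)+s\lambda v-s(y-x^0).$$

The first term lies in the row space of $\Phi$ and the other two lie in its null space. The first two terms lie in $E$. Hence

$$\operatorname{dist}(u,E)<sR,\qquad\|u\|\ge s(\lambda-R)>8sR/\gamma .$$

This contradicts (7) and proves the dichotomy.

Finally, the map in (1) is non-expansive because $\|\Phi\|_2\le\sqrt2$. If $\mathbb S$ recovered $x^0$ to accuracy $r$, this map would have a bounded orbit and hence a fixed point [22]. Every fixed point is a constant orbit, so all fixed points would lie at distance less than $r\sqrt n$ from $x^0$. The dichotomy excludes this. □

Theorem 2 covers every scaling of a Gaussian matrix with $\|\Phi\|_2\le\sqrt2$, as well as its version with orthonormal rows. Since the sequence $\mathbb S_n$ is arbitrary, the probability tends to one uniformly over operators. An operator trained on data independent of $(x^0,\Phi)$ is therefore covered by conditioning on the data.

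The requirement of recovery from every starting point matters only when $\mathbb S$ itself has several fixed points. Indeed, the proof shows that a fixed point of (1) near $x^0$ forces $\mathcal F$ to contain two points. If $\mathbb S$ has at most one fixed point, as soft thresholding does, then no starting point leads to a limit near $x^0$.

The dichotomy in (b) also holds for two related equilibrium equations.

- For regularization by denoising [7], the equation is $\lambda(x-\mathbb S(x))=\Phi^T(b-\Phi x)$ with $\lambda>0$. Applying (7) at $y=x$ shows that a solution near $x^0$ belongs to $\mathcal F$.
- For plug-and-play ADMM [6], the equation is $x=\mathbb S(x+u)$ with $u=\lambda\Phi^T(b-\Phi x)$ and any $\lambda>0$. If $\mathbb S$ is firmly non-expansive, the set of pairs $(\mathbb S(y),y-\mathbb S(y))$ is monotone. Applying Theorem 1 to this set again shows that a solution near $x^0$ belongs to $\mathcal F$.

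In both cases all points of $\mathcal F$ are solutions, and the anchoring argument applies unchanged.

The next theorem shows that the ratio in Theorem 2 is exact. Its proof is the standard descent cone argument [4,16].

**Theorem 3.** *Let $\delta>\delta_*(\mu)$ and $\Phi=A/(3\sqrt n)$. There are a convex Lipschitz function $f$ on $\mathbb R$ and a constant $C$ such that w.h.p., for every $\tau>0$, the componentwise proximal operator of $\tau f$ recovers $x^0$ to accuracy $C\tau$.*

**Proof.** Choose $f$, with Lipschitz constant $\ell>0$, such that $\mathbb E\operatorname{dist}^2(G,\partial f(X))<\delta$. Put $F(x)=\sum_if(x(i))$, and let $V$ consist of the directions $v/\|v\|$ with $v\neq0$ and $F(x^0+v)\le F(x^0)$. For $e\in V$ and $\xi\in\partial F(x^0)$ we have $\langle\xi,e\rangle\le0$. Hence $\langle g,e\rangle\le\operatorname{dist}(g,\partial F(x^0))$. By the law of large numbers and (5), there is $c>0$ such that w.h.p. $\|\Phi e\|\ge c$ on $V$.

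Let $\mathcal J(x)=\frac12\|\Phi x-b\|^2+\tau F(x)$. If $v\ne0$ and $\mathcal J(x^0+v)\le\mathcal J(x^0)$, then $v/\|v\|\in V$ and

$$\tfrac12c^2\|v\|^2\le\tfrac12\|\Phi v\|^2\le\tau\ell\sqrt n\,\|v\| .$$

So $\mathcal J$ has minimizers, and they all lie within $2\tau\ell\sqrt n/c^2$ of $x^0$. Since $\|\Phi\|_2<1$ w.h.p., the forward–backward iteration (1) converges to a minimizer from every starting point [20]. □

## 4. Thresholding algorithm with an expansive operator

In this section $\mu$ is $\varepsilon$-sparse. By (4) and Theorem 2, no non-expansive operator passes $\delta_{\rm DT}(\varepsilon)$ in the sense of Definition 1. We show that the two-level operator does. The idea that a mild reweighting improves the $\ell_1$ threshold comes from [15]. Here it has to be applied to all fixed points at once.

Write $\rho=1-\eta$ with $0<\eta\le1/2$. Since $\mathbb S^{\tau,K,\rho}$ is discontinuous, we also consider a Lipschitz variant $\mathbb S^{\tau,\rho}$, in the spirit of firm shrinkage [23]. For $0<\tau\le1$, it acts on each component by

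$$t\mapsto\operatorname{sgn}(t)\cdot\begin{cases}0,&|t|\le\tau,\\ (|t|-\tau)/(1-\tau\eta),&\tau<|t|\le1+\rho\tau,\\ |t|-\rho\tau,&|t|>1+\rho\tau .\end{cases}$$

Its Lipschitz constant is $\Lambda=1/(1-\tau\eta)$.

**Theorem 4.** *Let $\mu$ be $\varepsilon$-sparse, $\Phi=A/(3\sqrt n)$, and $K=\lfloor\kappa n\rfloor$ with $0<\kappa<\varepsilon$. There are $c_0,\eta_0>0$, depending only on $\mu$ and $\kappa$, with the following property. If*

$$0<\eta\le\eta_0\qquad\text{and}\qquad\delta\ge\delta_{\rm DT}(\varepsilon)-c_0\eta,$$

*then there is a constant $C$ such that w.h.p., for every $\tau\in(0,1]$, both $\mathbb S^{\tau,K,\rho}$ and $\mathbb S^{\tau,\rho}$ recover $x^0$ to accuracy $C\tau$.*

**Proof.** We treat the two operators in parallel and take the smaller of the resulting constants $c_0$ and $\eta_0$.

*Step 1: reduction to fixed points.* For each operator, $\mathbb S(y)$ minimizes $\frac12\|x-y\|^2+\tau F(x)$ for a penalty $F\ge\rho\|\cdot\|_{\ell_1}$. For $\mathbb S^{\tau,\rho}$, this problem is strictly convex, with

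$$F(x)=\sum_i\int_0^{|x(i)|}(1-\eta\min\{t,1\})\,dt .$$

For $\mathbb S^{\tau,K,\rho}$, the penalty is $L^{\rho,K}$ [5]. Indeed, for a fixed discounted set the minimum is a sum of Huber functions of the $y(i)$. The saving from discounting $i$ is nondecreasing in $|y(i)|$, so $I(y)$ is an optimal set.

Consequently each step of (1) lowers $\frac12\|\Phi x-b\|^2+\tau F(x)$ by at least $\frac12(1-\|\Phi\|_2^2)\|x_{l+1}-x_l\|^2$. W.h.p. $\|\Phi\|_2<1$, so the iterates are bounded and $x_{l+1}-x_l\to0$. Every cluster point is then a fixed point. For the two-level operator this holds for some choice of $I(y)$, as one sees by passing to a subsequence on which that set is constant. It remains to locate the fixed points.

Associate with each $x$ a *pattern* $\chi\in[0,1]^n$. For the two-level operator, $\chi$ is the indicator of any choice of $I(x)$. For its variant, $\chi(i)=\min\{|x(i)|,1\}$. Put $w(i)=1-\eta\chi(i)$ and $\|z\|_w=\sum_iw(i)|z(i)|$.

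At a fixed point $x=x^0+v$, there is a pattern of $x$ such that $-\Phi^T\Phi v=\tau\xi$ for a subgradient $\xi$ of $\|\cdot\|_w$ at $x$. For the two-level operator, we use here that $I(y)$ is a valid choice of $I(\mathbb S(y))$. Taking the inner product with $v$ gives

$$\|x\|_w-\|x^0\|_w\le\langle\xi,v\rangle\le0,\qquad\|\Phi v\|^2\le\tau\sqrt n\,\|v\| .\tag{11}$$

Call $v\ne0$ *admissible* if $\|x^0+v\|_w\le\|x^0\|_w$ for some pattern of $x^0+v$. The admissible set depends neither on $\Phi$ nor on $\tau$. We bound the width of its directions, separately for short and long $v$.

*Step 2: stability of the pattern.* Choose $\theta>0$ with $\mathbb P(|X|>\theta)=\kappa$. Put $\psi(t)=\mathbf 1\{|t|>\theta\}$ for the two-level operator and $\psi(t)=\min\{|t|,1\}$ for its variant. Let $\chi^0(i)=\psi(x^0(i))$, $\kappa_0=\mathbb E\psi(X)>0$ and $\beta=t_*\kappa_0/4$. We claim that there is $\sigma>0$, independent of $\eta$, such that w.h.p.

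$$\|x-x^0\|\le\sigma\sqrt n\quad\Longrightarrow\quad\|\chi-\chi^0\|\le\beta\sqrt n\ \text{ for every pattern }\chi\text{ of }x.\tag{12}$$

For the variant, take $\sigma=\beta$. For the two-level operator, let $J$ and $J^0$ be the sets of indices where $|x(i)|>\theta$ and $|x^0(i)|>\theta$, respectively. One of $I(x)$ and $J$ contains the other. Hence

$$|I(x)\triangle J^0|\le2|J\triangle J^0|+\big|K-|J^0|\big|,$$

and the last term is $o(n)$ in probability. For any $\zeta>0$,

$$|J\triangle J^0|\le\sigma^2n/\zeta^2+\#\{i:\big||x^0(i)|-\theta\big|\le\zeta\}.$$

Since $|X|$ has no atom at $\theta$, choosing first $\zeta$ and then $\sigma$ small proves (12).

In the next two steps, $\Omega$ is the support of $x^0$, $s(i)=\operatorname{sgn}x^0(i)$, and $g$ is a standard Gaussian vector. Let $\xi^1(i)=s(i)$ on $\Omega$, and let $\xi^1(i)$ be $g(i)/t_*$ clipped to $[-1,1]$ outside $\Omega$. By (2),

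$$\mathbb E_g\|g-t_*\xi^1\|^2=(\delta_{\rm DT}+o(1))n ,$$

where $o(1)$ denotes convergence to zero in probability over $x^0$. We will use that $\sqrt{\delta_{\rm DT}-t}\le\sqrt{\delta_{\rm DT}}-t/2$ for $0\le t\le\delta_{\rm DT}$.

*Step 3: admissible $v$ with $\|v\|\le\sigma\sqrt n$.* Put $w^0(i)=1-\eta\chi^0(i)$, which equals $1$ outside $\Omega$. By admissibility and (12),

$$\|x^0+v\|_{w^0}-\|x^0\|_{w^0}\le\eta\|\chi-\chi^0\|\,\|v\|\le\eta\beta\sqrt n\,\|v\| .$$

The vector $\xi^0$ with components $w^0(i)\xi^1(i)$ is a subgradient of $\|\cdot\|_{w^0}$ at $x^0$. So $e=v/\|v\|$ satisfies

$$\langle g,e\rangle\le\|g-t_*\xi^0\|+t_*\eta\beta\sqrt n .$$

Since $w^0(i)^2\le1-\eta\chi^0(i)$, we have $\mathbb E_g\|g-t_*\xi^0\|^2\le(\delta_{\rm DT}-t_*^2\kappa_0\eta+o(1))n$. With our choice of $\beta$, these directions have width at most

$$\big(\sqrt{\delta_{\rm DT}}-t_*^2\kappa_0\eta/4+o(1)\big)\sqrt n .\tag{13}$$

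*Step 4: admissible $v$ with $\|v\|>\sigma\sqrt n$.* Admissibility gives $\|x^0+v\|_{\ell_1}-\|x^0\|_{\ell_1}\le\eta\sqrt n\|v\|$. By convexity, $e=v/\|v\|$ satisfies

$$\|x^0+\sigma\sqrt n\,e\|_{\ell_1}\le\|x^0\|_{\ell_1}+\eta\sigma n .$$

Fix $a$ with $\mathbb P(0<|X|\le a)>0$, and define

$$\mathcal B=\{i\in\Omega:|x^0(i)|\le a,\ s(i)g(i)\le-1-a/\sigma\},\qquad p=\mathbb P(0<|X|\le a)\,\mathbb P(G\le-1-a/\sigma).$$

Then $0<p<1/2$ and $\mathbb E_g|\mathcal B|=(p+o(1))n$. Let $\xi^2$ be $\xi^1$ with its signs reversed on $\mathcal B$. Its components lie in $[-1,1]$, and $\langle\xi^2,x^0\rangle\ge\|x^0\|_{\ell_1}-2a|\mathcal B|$. Hence

$$\langle\xi^2,e\rangle\le\eta\sqrt n+\frac{2a|\mathcal B|}{\sigma\sqrt n},\qquad\|g-t_*\xi^2\|^2\le\|g-t_*\xi^1\|^2-4t_*(1+a/\sigma)|\mathcal B| .$$

Insert these bounds in $\langle g,e\rangle\le\|g-t_*\xi^2\|+t_*\langle\xi^2,e\rangle$ and take the expectation over $g$. The terms containing $a/\sigma$ cancel, and these directions have width at most

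$$\big(\sqrt{\delta_{\rm DT}}-2t_*p+t_*\eta+o(1)\big)\sqrt n .\tag{14}$$

*Step 5: conclusion.* Put $\eta_0=p$, $c_1=\min\{t_*,t_*^2\kappa_0/4\}$ and $c_0=c_1\sqrt{\delta_{\rm DT}}/2$. For $\eta\le\eta_0$, both (13) and (14) are at most $(\sqrt{\delta_{\rm DT}}-c_1\eta+o(1))\sqrt n$. The assumption on $\delta$ gives $\sqrt\delta\ge\sqrt{\delta_{\rm DT}}-c_1\eta/2$.

Apply (5) to each of the two sets of directions. W.h.p., every admissible $v$ satisfies $\|\Phi v\|\ge c_1\eta\|v\|/12$. By (11), every fixed point then lies within $144\,\tau\sqrt n/(c_1\eta)^2$ of $x^0$. Step 1 completes the proof. □

The Lipschitz constant of $\mathbb S^{\tau,\rho}$ tends to $1$ as $\tau\to0$. So the hypothesis $\Lambda=1$ in Theorem 2(b) cannot be relaxed to any fixed $\Lambda>1$. More precisely, (10) has the right order in both the shrinkage and the saving in measurements.

**Corollary 1.** *Let $\mu$ be $\varepsilon$-sparse with finite variance, and let $\Phi=A/(3\sqrt n)$. There are $C',\gamma_0>0$, depending only on $\mu$, with the following property. If $0<\delta_*-\delta\le\gamma_0$ and $r>0$, there is a $\Lambda$-Lipschitz operator $\mathbb S$ that w.h.p. recovers $x^0$ to accuracy $r$ and satisfies*

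$$\frac{\delta_*-\delta}9\cdot\frac{\|y-\mathbb S(y)\|}{\|y\|}\ \le\ \Lambda-1\ \le\ C'(\delta_*-\delta)\,\frac{\|y-\mathbb S(y)\|}{\|y\|}$$

*at every fixed point $x$ of (1), where $y=x+\Phi^T(b-\Phi x)$.*

**Proof.** Use Theorem 4 with $\kappa=\varepsilon/2$. Put $\gamma_0=c_0\eta_0$ and $\eta=(\delta_*-\delta)/c_0$, and take $\mathbb S=\mathbb S^{\tau,\rho}$ with $\tau$ small. W.h.p. all fixed points lie within $C\tau\sqrt n$ of $x^0$. This gives the recovery and, by Theorem 2(a), the left inequality.

For $\tau$ small enough, w.h.p. every fixed point has at least $\varepsilon n/2$ nonzero components, and $\|y\|\le2(n\,\mathbb EX^2)^{1/2}$. Each of these components is shrunk by at least $\tau/2$. So $\|y-\mathbb S(y)\|/\|y\|$ is at least $\tau$ times a positive constant depending only on $\mu$. Since $\Lambda-1\le2\tau\eta$, the right inequality follows. □

## 5. Conclusion and further study

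For i.i.d. signals and noiseless Gaussian measurements, we found the best phase transition that iterative thresholding can attain from every starting point with a fixed non-expansive operator independent of the matrix. For sparse signals with symmetric amplitudes without atoms, it is the transition of $\ell_1$ minimization, and two-level thresholding with $\rho$ close to $1$ passes it. In this setting, the loss of non-expansivity noted in [5] is unavoidable for any operator that improves on soft thresholding.

Several questions remain. Theorem 4 does not reach the value $\rho=1/10$ recommended in [5]. Theorem 2 does not cover operators that depend on $\Phi$ or change from one iteration to the next. Nor does it cover a special starting point when the operator has many fixed points of its own. Finally, it gives a positive error below $\delta_*$ but not the smallest possible one. It would be interesting to know whether that error, with or without noise, equals the convex lower bound of [11].
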